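# Dueling Bandits: From Comparisons to Exact Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to run a conventional stochastic bandit algorithm, as a black box, when only noisy comparisons are observed. For arbitrary arm sets, the Doubler reduction of Ailon, Karnin and Joachims loses a factor of $\ln T$ when the black box has polylogarithmic regret, and they left open whether this loss can be avoided. We show that it can. Our reduction, Relay, turns duels into rewards that have exactly the law of a Gaussian bandit with one random offset. Its expected regret is at most an absolute constant times that of the black box on this bandit, for every instance and every horizon. It needs no gap and no structure on the arms. We then extend the result to black boxes with bounded rewards and to analytic link functions, including Bradley–Terry and Thurstone, for which we also prove a converse. The same reduction makes stochastic bandit algorithms robust to an adversarially drifting baseline, at a constant-factor cost.

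## 1 Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly pulls an arm and observes a noisy numerical reward. Strong regret bounds are known for finite arm sets [2], linear models [6], metric spaces [11] and many other structures.

In the dueling bandit problem [18], the agent presents two arms and learns only which one was preferred. This suits ranker evaluation and learning from human feedback, where comparisons are more reliable than ratings. A general reduction from duels to rewards would let these applications reuse the whole theory of conventional bandits.

Ailon, Karnin and Joachims [1] gave such a reduction for the linear link function. Their algorithm, Doubler, restarts the black box on epochs of doubling length and lets it duel against its own pulls from the previous epoch. This turns a regret of $O(\ln^\alpha T)$ into $O(\ln^{\alpha+1}T)$. They suspected that the extra factor is unnecessary, and singled out infinite arm sets with polylogarithmic regret as the case of most interest.

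For finitely many arms, the factor can be avoided by MultiSBM [1], by using a best arm identification routine inside Doubler [7], or by letting two copies of Tsallis-INF play each other [15, 19]. There are also dedicated analyses for Lipschitz preferences [16] and general function classes [3], and sample-complexity reductions for reward-based learners that tolerate perturbed rewards [17]. We know of no earlier reduction that preserves the regret of an arbitrary stochastic bandit algorithm on an arbitrary arm set.

The difficulty is that the opponent arm must keep improving, while the black box is only guaranteed to work on stationary rewards. Each change of opponent shifts the rewards by an unknown amount. Restarting on doubling epochs costs a logarithmic factor [4], and much longer epochs keep a poor opponent for too long. Estimating the shift leaves an error, to which a black box may be arbitrarily sensitive.

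Our approach is to give this error exactly the right distribution. The black box is itself uncertain about the overall level of its rewards. If each estimation error has the same law as that uncertainty, the rewards are exactly those of a stationary bandit with a random level. We obtain such errors while replaying each pull only a constant number of times on average.

This gives a constant-factor reduction for Gaussian black boxes (Theorem 1) and for bounded-reward black boxes (Theorem 2), which answers the question of [1]. Theorem 3 treats drifting baselines. Theorem 4 shows that, under analytic links, dueling bandits and Gaussian bandits with an unknown offset admit the same regret bounds up to constants.

## 2 Problem Setting

Let $\mathcal X$ be any measurable set of arms, and let $\mu:\mathcal X\to[0,1]$ be an unknown measurable utility function. Write $\Delta(x):=\sup_y\mu(y)-\mu(x)$. The supremum need not be attained. For a distribution $P$ and a function $f$ on $\mathcal X$, write $f(P):=\mathbb E_{x\sim P}f(x)$. We identify an arm with its point mass. The standard normal distribution function is $\Phi$.

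At time $s$, the agent plays a duel $(x_s,x'_s)$ and observes $b_s\in\{-1,+1\}$. Given the past and the chosen pair,
$$\Pr[b_s=+1]=\rho\big(\mu(x'_s)-\mu(x_s)\big),$$
where $\rho$ is a known link function. Until Section 5 we use the linear link $\rho(\theta)=(1+\theta)/2$ of [1]. The regret is
$$R_T:=\sum_{s=1}^T\frac{\Delta(x_s)+\Delta(x'_s)}2 .$$

A *machine* $\mathcal A$ is a conventional bandit algorithm, accessed through the interface of [1]. The operation Advance returns its next arm $y_t$, and Feedback gives it a reward $r_t$. Formally, $y_t$ is a measurable function of a random seed and $r_1,\dots,r_{t-1}$. A machine built for a fixed horizon is continued arbitrarily after it.

For $c\in\mathbb R$, the *Gaussian bandit* $\mu+c$ has rewards $r_t=\mu(y_t)+c+\xi_t$, where the $\xi_t$ are i.i.d. $N(0,1)$. The expected regret of the machine on it is
$$\mathrm{Reg}_T(\mu+c):=\mathbb E\sum_{t=1}^T\Delta(y_t).$$
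Duels reveal nothing about $c$. Hence, as with Doubler, the machine must cope with an unknown offset.

## 3 Algorithms for the Linear Link

### 3.1 Relay with Gaussian Bandit Algorithms

We first need a procedure that turns binary outcomes into an exactly Gaussian measurement. Algorithm 1 does this by rejection sampling. Its acceptance step is the Poisson coin from the Bernoulli factory literature, used as in the exponential Bernoulli race of [8].

> **Algorithm 1: Compare$(P,Q)$**
>
> 1. Draw $z$ with density proportional to $e^{|z|-z^2/2}$, and then draw $L\sim\mathrm{Poisson}(2|z|)$.
> 2. Play $L$ duels $(x,x')$, each with fresh independent arms $x\sim P$ and $x'\sim Q$.
> 3. If every outcome equals $\mathrm{sign}(z)$, which includes the case $L=0$, return $z$. Otherwise go to Line 1.

Compare returns a sample of $N(\mu(Q)-\mu(P),1)$ after fewer than $7.2$ duels on average (Lemma 1 in Appendix A).

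Algorithm 2 is the reduction. Epoch $k\ge1$ consists of the pulls $t\in E_k:=\{2^{k-1},\dots,2^k-1\}$. Each pull is compared with the previous epoch, as in Doubler, but the machine is never restarted.

> **Algorithm 2: Relay$(\mathcal A)$**
>
> 1. Let $y_0$ be the first arm of an independent copy of $\mathcal A$. Set $P_0\leftarrow y_0$ and $r_0=\bar r_0\leftarrow0$. Draw $U_0\sim N(0,1)$ and $V_0\sim N(0,1/3)$ independently.
>
> For $k=1,2,\dots$, execute Lines 2–6.
>
> 2. For each $t\in E_k$ in order:
>    - set $y_t\leftarrow\mathrm{Advance}(\mathcal A)$, play $(y_t,y_t)$ and discard the outcome;
>    - set $r_t\leftarrow\mathrm{Compare}(P_{k-1},y_t)+U_{k-1}+\bar r_{k-1}$ and call $\mathrm{Feedback}(\mathcal A,r_t)$.
> 3. Let $P_k$ be uniform on the multiset $\{y_t:t\in E_k\}$, and set $\bar r_k\leftarrow2^{-k}\sum_{t=0}^{2^k-1}r_t$.
> 4. Let $B_k$ be the average of $3\cdot2^k$ calls to $\mathrm{Compare}(P_{k-1},P_k)$.
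> 5. Set $D_k\leftarrow(V_{k-1}+B_k)/2$, and draw $Z_k\sim N(0,2^{-k}/12)$.
> 6. Set $U_k\leftarrow D_k+3Z_k$ and $V_k\leftarrow D_k-Z_k$.

*Stage* $t$ consists of the duels played for pull $t$ in Line 2, together with those of Line 4 if $t$ ends its epoch. The discarded duel ensures that every stage takes at least one time-step.

The number $D_k$ estimates how much better epoch $k$ is than the average of all pulls so far. Measuring this afresh against uniformly sampled past pulls would replay every old pull in every epoch, and bring back the factor $\ln T$. Line 6 instead splits $D_k$ into two estimates with independent errors, a device known as Gaussian cloning or data fission [5, 13]. One estimate, $U_k$, is spent on the next epoch's rewards. The other, $V_k$, stands in for the old arms from then on.

**Theorem 1.** *For every arm set, utility function $\mu$ and machine $\mathcal A$, Relay has the following properties.*

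*(a) There are i.i.d. standard normal variables $W,\xi_1,\xi_2,\dots$, independent of $y_0$ and the seed of $\mathcal A$, such that*
$$r_t=\mu(y_t)+C+\xi_t\quad\text{for all }t\ge1,\qquad C:=W-\mu(y_0).$$

*(b) Let $f\ge0$ be measurable, and charge $(f(x)+f(x'))/2$ for a duel $(x,x')$. For every stopping time $\tau\ge1$ of the machine, the expected charge of stages $1,\dots,\tau$ is at most $102\,\mathbb E\sum_{t=1}^\tau f(y_t)$. In particular, for every $T$,*
$$\mathbb E[R_T]\le102\,\mathbb E_C\big[\mathrm{Reg}_T(\mu+C)\big]\le102\sup_c\mathrm{Reg}_T(\mu+c).$$

*(c) There is an absolute constant $K$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le K\Big(\sum_{t=1}^T\Delta(y_t)+\ln\frac2\delta\Big)\quad\text{for all }T.$$

*Proof sketch.* (The full proof is in Appendix A.) After $2^k$ observations, the offset is uncertain with variance $2^{-k}$. The error of $U_k$ is an independent normal variable of exactly this variance, so it acts as a draw of the offset given the past. This yields (a). Each $P_k$ with $k\ge1$ appears in $20|E_k|$ calls to Compare and is then retired, which yields (b). The number of duels per call has an exponential moment, which yields (c). $\square$

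**Remark 1.** Conditionally on $C$, the machine runs exactly on the Gaussian bandit $\mu+C$. Relay does not know which guarantees the machine has, so instance-dependent, worst-case and high-probability bounds all transfer together. Since $C$ has Gaussian tails, expected regret bounds that grow polynomially with $|c|$ also suffice. Apart from $y_0$, Relay only presents arms that the machine has already requested.

### 3.2 Relay-Bounded with Bounded-Reward Bandit Algorithms

The machines in [1] accept only rewards in $[0,1]$. We convert Gaussian rewards to Bernoulli rewards using the following result.

**Fact 1** (Nacu and Peres [14, Theorem 2]). *Let $I\subset(0,1)$ be a closed interval and let $h:I\to(0,1)$ be real analytic. There is a procedure, called a factory, that for every unknown $p\in I$ reads $N$ i.i.d. Bernoulli$(p)$ bits and outputs a Bernoulli$(h(p))$ bit. For each $p\in I$, the stopping time $N$ has an exponential tail.*

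We may assume $N\ge1$. Moreover, $\sup_{p\in I}\mathbb E_p[N]<\infty$. Indeed,
$$\Pr\nolimits_{p'}[N>n]\le\max\Big\{\frac{p'}p,\frac{1-p'}{1-p}\Big\}^n\Pr\nolimits_p[N>n],$$
so the mean is bounded near every $p$, and $I$ is compact.

Let $F$ be the factory for $h(p)=\frac12+\frac18\Phi^{-1}(p)$ on $[\Phi(-\frac72),\Phi(\frac72)]$. Algorithm 3 uses $F$ to turn a bounded-reward machine into a Gaussian machine that works for every offset. Relay-Bounded is Relay applied to this new machine.

> **Algorithm 3: Recenter$(\mathcal A)$**
>
> 1. Pull a fixed arm $x_0$ sixteen times, and let $\ell$ be the average reward.
> 2. Start a fresh copy of $\mathcal A$. When it requests an arm $y$, run $F$ on the bits $\mathbf 1\{r>\ell\}$ from fresh pulls of $y$, and feed back the output.
> 3. During Line 2, let $H_n$ be the sum of $r-\ell$ over its first $n$ pulls. As soon as $|H_n|>2n+2$, abort and go to Line 1.

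**Theorem 2.** *Suppose that $\mathcal A$ has expected regret at most $\mathcal R(T)$ after $T$ pulls on every Bernoulli bandit whose mean function has the form $\mu/8+c$ and takes values in $[0,1]$. Then Relay-Bounded satisfies*
$$\mathbb E[R_T]\le K\big(\mathcal R(T)+1\big),$$
*where $K$ is an absolute constant.*

*Proof sketch.* (The full proof is in Appendix B.) If $\ell$ is roughly correct, $\mathcal A$ runs exactly on one of the stated Bernoulli bandits. Otherwise Line 3 aborts after a constant expected number of pulls. The expected number of attempts is at most two, and Theorem 1 applies. $\square$

**Remark 2.** Theorem 2 turns $O(\ln^\alpha T)$ regret into $O(\ln^\alpha T)$ dueling regret on any arm set. For example, consider linear utilities on a polytope in $\mathbb R^d$ with vertex gap $\gamma$. From the $O(d^2\gamma^{-1}\ln^3T)$ bound of [6], Doubler obtains $O(d^2\gamma^{-1}\ln^4T)$, whereas Relay-Bounded keeps the original order. Doubler presents utilities to the machine at scale $1/2$ and we use $1/8$. This changes such bounds only by a constant.

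## 4 Relay for Bandits with a Drifting Baseline

We now consider a problem with numerical rewards. At time $s$, an adversary chooses a baseline $\nu_s$ as an arbitrary function of the past. The agent then pulls one arm $a_s$ and observes $Y_s\in[0,1]$ with conditional mean $\mu(a_s)+\nu_s$.

This is known as the stochastically constrained adversarial setting, or the semiparametric setting. Dedicated algorithms exist for finite arm sets [19] and linear utilities [9, 10, 12]. Experiments in [19] show that UCB and Thompson Sampling can suffer nearly linear regret in it.

Using the action-centering idea of [9, 12], one pull can imitate a duel $(x,x')$. Draw a uniform sign $\sigma$, and pull $x'$ if $\sigma=+1$ and $x$ otherwise. Then draw $J\sim\mathrm{Bernoulli}(Y_s)$ and report $b_s=\sigma(2J-1)$.

**Theorem 3.** *With duels implemented in this way, the bounds on $\mathbb E[R_T]$ in Theorems 1 and 2 hold for $\mathbb E\sum_{s=1}^T\Delta(a_s)$, against every adversary.*

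*Proof.* Given the past, the pair and $\nu_s$, the mean of $b_s$ is
$$\tfrac12\big(2\mu(x')+2\nu_s-1\big)-\tfrac12\big(2\mu(x)+2\nu_s-1\big)=\mu(x')-\mu(x).$$
Since $b_s$ is a sign, it has the law of a duel under the linear link. The conditional mean of $\Delta(a_s)$ is $(\Delta(x)+\Delta(x'))/2$. $\square$

**Remark 3.** Thus, for any structure on the arms, an adversarial baseline costs at most a constant factor more than a fixed unknown offset with Gaussian noise.

## 5 Extension to Nonlinear Link Functions

Call $\rho$ *regular* if it is real analytic on a neighborhood of $[-1,1]$, with $\rho'>0$ and $0<\rho<1$ on $[-1,1]$. Examples are the Bradley–Terry link $1/(1+e^{-\theta})$, the Thurstone link $\Phi(\theta)$, and $\frac12+\beta\theta$ with $0<\beta<\frac12$.

**Theorem 4.** *Let $\rho$ be regular.*

*(a) With a modified Compare, Theorem 1(a), Theorem 1(b) and Theorem 2 hold under $\rho$, with constants that depend only on $\rho$.*

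*(b) Conversely, every dueling algorithm yields a machine such that, for all $\mu$, $c$ and $T$,*
$$\mathrm{Reg}_T(\mu+c)\le K_\rho\,\mathbb E[R_T].$$
*Here $R_T$ is the regret of the dueling algorithm on $\mu$, and $K_\rho$ depends only on $\rho$.*

The proof is in Appendix C. The two parts together give the following equivalence.

**Corollary 1.** *Fix a regular link, a class $\mathcal M$ of utility functions and a target bound $\mathcal R(\mu,T)$. The following are equivalent, with implied constants independent of $\mu\in\mathcal M$ and $T$.*

1. *Some dueling algorithm achieves $\mathbb E[R_T]=O(\mathcal R(\mu,T))$.*
2. *Some machine achieves $\sup_c\mathrm{Reg}_T(\mu+c)=O(\mathcal R(\mu,T))$.*

## 6 Conclusion

We showed that comparisons can reproduce a stochastic bandit exactly, up to one random offset, while using each requested arm a constant number of times on average. This removes the logarithmic overhead of the general reduction from dueling to conventional bandits. Our constants are large and have not been optimized. In particular, we do not attain the small overhead that [1] conjectured for their Sparring heuristic, and the best constant for a black-box reduction remains open.

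## References

[1] N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.

[2] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[3] A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

[4] L. Besson, E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.

[5] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[6] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[7] Y. Du, S. Wang, L. Huang. Dueling bandits: From two-dueling to multi-dueling. AAMAS, 2020.

[8] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

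[9] K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.

[10] S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. COLT, 2025.

[11] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[12] A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.

[13] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. *Journal of the American Statistical Association*, 2025.

[14] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[15] A. Saha, P. Gaillard. Versatile dueling bandits: Best-of-both world analyses for learning from relative preferences. ICML, 2022.

[16] M. Sharma, S. Jain, V. Aggarwal, G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

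[17] Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. NeurIPS, 2023.

[18] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

[19] J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.

## A Proof of Theorem 1

We use four lemmas. Throughout, the past includes $y_0$ and the entire seed of $\mathcal A$.

**Lemma 1.** *Let $N$ be the number of duels in a call to $\mathrm{Compare}(P,Q)$. Conditionally on the past:*

1. *the output has law $N(\mu(Q)-\mu(P),1)$;*
2. *$\mathbb E[N]\le7.2$, and the expected charge of the call is at most $3.6\,(f(P)+f(Q))$;*
3. *$\mathbb E[e^{\lambda N}]\le3$ for an absolute constant $\lambda>0$.*

*Proof.* Put $\theta=\mu(Q)-\mu(P)$. The link is linear and the arms are redrawn for each duel, so the outcomes are i.i.d. signs with mean $\theta$. Given $z$, the number of outcomes different from $\mathrm{sign}(z)$ is Poisson with mean
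$$2|z|\cdot\frac{1-\theta\,\mathrm{sign}(z)}2=|z|-\theta z.$$
Thus $z$ is accepted with probability $e^{\theta z-|z|}$. The accepted value has density proportional to $e^{\theta z-z^2/2}$, which proves the first claim.

Let $G\sim N(0,1)$. Direct integration gives
$$\mathbb E[e^{|G|}]=2\sqrt e\,\Phi(1)<3,\qquad
2\,\mathbb E[|G|e^{|G|}]=4\Big(\sqrt e\,\Phi(1)+\frac1{\sqrt{2\pi}}\Big)<7.2 .$$
A trial succeeds with probability $p=e^{\theta^2/2}/\mathbb E[e^{|G|}]>1/3$, and $\mathbb E[L]=2\mathbb E[|G|e^{|G|}]/\mathbb E[e^{|G|}]$. Wald's identity gives $\mathbb E[N]=\mathbb E[L]/p\le7.2$. Whether a duel takes place is decided before its arms are drawn. Hence the expected charge is $\mathbb E[N]\,(f(P)+f(Q))/2$.

The law of $L$ does not depend on $\theta$, and $\mathbb E[e^{\lambda L}]=\mathbb E[e^{2|z|(e^\lambda-1)}]$ tends to $1$ as $\lambda\downarrow0$. Choose $\lambda>0$ with $\mathbb E[e^{\lambda L}]\le7/6$. Summing over the number of rejected trials,
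$$\mathbb E[e^{\lambda N}]=\frac{\mathbb E[e^{\lambda L};\text{accept}]}{1-\mathbb E[e^{\lambda L};\text{reject}]}\le\frac{p+1/6}{p-1/6}\le3.\qquad\square$$

Define
$$m_k:=\mu(P_k),\qquad \bar m_k:=2^{-k}\sum_{t=0}^{2^k-1}\mu(y_t),\qquad d_k:=m_k-\bar m_k .$$
Then $d_0=0$. Since $\bar m_k=(\bar m_{k-1}+m_k)/2$, we have
$$d_k=\frac{d_{k-1}+(m_k-m_{k-1})}2\qquad(k\ge1).\tag{1}$$

For $t\in E_k$, write the output of the call in Line 2 as $\mu(y_t)-m_{k-1}+g_t$. Also write
$$B_k=m_k-m_{k-1}+w_k,\qquad U_k=d_k+u_k,\qquad V_k=d_k+v_k .$$
The calls to Compare, and the draws of $U_0,V_0,Z_1,Z_2,\dots$, occur in a deterministic order. By Lemma 1, the noise of each has a fixed normal law given the past. Therefore
$$u_0,\quad v_0,\quad (g_t)_{t\ge1},\quad (w_k)_{k\ge1},\quad (Z_k)_{k\ge1}$$
are mutually independent centered normal variables. They are independent of $y_0$ and the seed, even though the arms are chosen adaptively. We have $\mathrm{Var}(g_t)=1$ and $\mathrm{Var}(w_k)=2^{-k}/3$.

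**Lemma 2.** *The variables $u_0,u_1,\dots$ are independent, with $u_k\sim N(0,2^{-k})$. They are jointly independent of $(g_t)_{t\ge1}$, $y_0$ and the seed.*

*Proof.* We show by induction that $u_0,\dots,u_k,v_k$ are independent centered normal variables, with $\mathrm{Var}(u_k)=2^{-k}$ and $\mathrm{Var}(v_k)=2^{-k}/3$. This holds for $k=0$.

For $k\ge1$, equation (1) gives $D_k=d_k+\zeta_k$, where $\zeta_k=(v_{k-1}+w_k)/2$. Hence
$$\mathrm{Var}(\zeta_k)=\tfrac14\big(\tfrac23+\tfrac13\big)2^{-k}=\tfrac14\,2^{-k}.$$
Now $u_k=\zeta_k+3Z_k$ and $v_k=\zeta_k-Z_k$ are jointly normal, with
$$2^k\mathrm{Var}(u_k)=\tfrac14+\tfrac9{12}=1,\qquad
2^k\mathrm{Var}(v_k)=\tfrac14+\tfrac1{12}=\tfrac13,\qquad
2^k\mathrm{Cov}(u_k,v_k)=\tfrac14-\tfrac3{12}=0 .$$
So they are independent of each other. Both are functions of $(v_{k-1},w_k,Z_k)$, which is independent of $(u_0,\dots,u_{k-1})$. This completes the induction.

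The last claim holds because every $u_k$ is a fixed linear function of $u_0$, $v_0$, $(w_j)$ and $(Z_j)$. $\square$

**Lemma 3.** *Let $e_t:=r_t-\mu(y_t)+\mu(y_0)$. The sequence $(e_t)_{t\ge0}$ is independent of $y_0$ and the seed. It has the law of $(G_t-G_0)_{t\ge0}$, where the $G_t$ are i.i.d. $N(0,1)$.*

*Proof.* We have $e_0=0$. Let $\bar e_k$ be the average of $e_0,\dots,e_{2^k-1}$, so that $\bar r_k=\bar m_k-\mu(y_0)+\bar e_k$. For $t\in E_{k+1}$, Line 2 gives
$$r_t=\big(\mu(y_t)-m_k+g_t\big)+\big(m_k-\bar m_k+u_k\big)+\big(\bar m_k-\mu(y_0)+\bar e_k\big).$$
That is,
$$e_t=\bar e_k+u_k+g_t .\tag{2}$$
No arm or utility appears in this recursion, so Lemma 2 gives the independence claim.

The vector $(e_j)_{j<2^k}$ depends only on $u_0,\dots,u_{k-1}$ and $(g_j)_{j<2^k}$. Hence it is independent of $u_k$ and $(g_t)_{t\in E_{k+1}}$.

Now let $\bar G_k$ be the average of $G_0,\dots,G_{2^k-1}$. For $t\in E_{k+1}$,
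$$G_t-G_0=(\bar G_k-G_0)+(-\bar G_k)+G_t .\tag{3}$$
The first term is the average of $(G_j-G_0)_{j<2^k}$. The second has law $N(0,2^{-k})$. It is uncorrelated with each of these differences, and is therefore independent of them. The third terms are fresh independent standard normal variables.

Thus (2) and (3) prescribe the same conditional law for each epoch given the earlier ones. Induction on $k$ proves the lemma. $\square$

**Lemma 4.** *For every $n$ and every $f\ge0$, the calls $\mathrm{Compare}(P,Q)$ in stages $1,\dots,n$ satisfy*
$$\sum_{\text{calls}}\big(f(P)+f(Q)\big)\le7f(y_0)+21\sum_{t=1}^nf(y_t).$$

*Proof.* Each $y_t$ is the second argument of one call in Line 2.

For $k\ge1$, the distribution $P_k$ is used only if $E_k\subseteq\{1,\dots,n\}$. It is an argument of at most $2^k$ calls in Line 2, and at most $3\cdot2^k+3\cdot2^{k+1}$ calls in Line 4. Its total contribution is therefore at most
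$$10\cdot2^kf(P_k)=20\sum_{t\in E_k}f(y_t).$$
Finally, $P_0$ is an argument of at most $1+6$ calls. $\square$

*Proof of Theorem 1.* (a) By Lemma 3 and the law of large numbers, $W:=\lim_k\bar e_k$ exists almost surely. Put $\xi_t:=e_t-W$. Then $(W,\xi_1,\xi_2,\dots)$ has the law of $(-G_0,G_1,G_2,\dots)$, and it is independent of $y_0$ and the seed. The formula for $r_t$ follows from the definition of $e_t$.

Since $y_0$ comes from an independent copy of $\mathcal A$, the offset $C$ is independent of the seed and of $(\xi_t)$. Consequently,
$$\mathbb E\sum_{t=1}^T\Delta(y_t)=\mathbb E_C\big[\mathrm{Reg}_T(\mu+C)\big].\tag{4}$$

(b) Let $S:=\mathbb E\sum_{t=1}^\tau f(y_t)$. The arms $y_0$ and $y_1$ have the same law, so $\mathbb E f(y_0)\le S$. The discarded duels have expected charge $S$. The event $\{\tau\ge t\}$ is determined before stage $t$, so Lemma 1 applies to each call that is counted. By Lemma 4, the total expected charge is at most
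$$S+3.6\,(7S+21S)\le102\,S.$$
Every stage contains a duel, so the first $T$ duels lie in stages $1,\dots,T$. Taking $f=\Delta$ and $\tau=T$, and using (4), gives the regret bound.

(c) For the $j$-th call, let $N_j$ be its number of duels, and let $\eta_j:=(\Delta(P)+\Delta(Q))/2\in[0,1]$. By Lemma 1 and Jensen's inequality, the conditional mean of $e^{\lambda\eta_jN_j}$ is at most $3^{\eta_j}$. Ville's inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/2$, for all $n$,
$$\lambda\sum_{j\le n}\eta_jN_j\le\ln3\sum_{j\le n}\eta_j+\ln\frac2\delta .$$

The regret $X\in[0,1]$ of a duel within call $j$ has conditional mean $\eta_j$. So the conditional mean of $e^X$ is at most $1+(e-1)\eta_j\le e^{(e-1)\eta_j}$. By Ville's inequality again, with probability at least $1-\delta/2$, for all $n$ the regret of the first $n$ calls is at most
$$(e-1)\sum_{j\le n}\eta_jN_j+\ln\frac2\delta .$$

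For the calls in stages $1,\dots,T$, Lemma 4 gives $2\sum_j\eta_j\le7+21\sum_{t\le T}\Delta(y_t)$. The discarded duels add $\sum_{t\le T}\Delta(y_t)$. Combining these bounds, and using $\ln(2/\delta)\ge\ln2$ to absorb the additive constant, proves (c). $\square$

## B Proof of Theorem 2

Let $K_0$ bound the expected number of bits read by $F$ on its interval. We show that, on every Gaussian bandit $\mu+c$, Recenter has regret
$$\mathrm{Reg}_T(\mu+c)\le2\big(56+8K_0\mathcal R(T)\big).\tag{5}$$
Theorem 1(b) then proves the result.

Call one pass through Algorithm 3 an *attempt*. Its calibration error $\omega:=\ell-\mu(x_0)-c$ has law $N(0,1/16)$. Given $\omega$, a pull of $y$ in Line 2 produces
$$r-\ell\sim N(\theta(y),1),\qquad\theta(y):=\mu(y)-\mu(x_0)-\omega .$$
Thus $H_n$ is a sum of $n$ values of $\theta$, plus a standard Gaussian random walk $M_n$.

**Number of attempts.** By Chebyshev's inequality, $|\omega|\le1/2$ with probability at least $3/4$. In that case $|\theta|\le3/2$ everywhere, so an abort requires $|M_n|>n/2+2$ for some $n$. By Ville's inequality for the martingales $e^{\pm M_n-n/2}$, this has probability at most $2e^{-2}$.

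Hence, whatever happened earlier, an attempt is never aborted with probability at least $\frac34(1-2e^{-2})>\frac12$. The expected number of attempts is at most two.

**Regret of one attempt.** Line 1 costs at most $16$. For Line 2, we condition on $\omega$ and distinguish two cases.

*Case (i): $|\theta(y)|\le7/2$ for all $y$.* The bits given to $F$ have mean $\Phi(\theta(y))$, which lies in its interval. Without the abort rule, $\mathcal A$ would run exactly on the Bernoulli bandit with means $\frac12+\frac18\theta(y)$. This bandit has the form required by the theorem, and its gaps are $\Delta(y)/8$.

Each request takes at least one pull, so the first $T$ pulls serve at most $T$ requests. Each request takes at most $K_0$ pulls in conditional expectation. The expected regret of the first $T$ pulls is therefore at most $8K_0\mathcal R(T)$. Aborting only removes nonnegative terms.

*Case (ii): $|\theta(y)|>7/2$ for some $y$.* Any two values of $\theta$ differ by at most one. So either $\theta>5/2$ everywhere or $\theta<-5/2$ everywhere. By symmetry, assume the former.

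The test in Line 3 is applied after every pull, even if $F$ has not stopped. Surviving $n$ pulls requires $-M_n\ge n/2-2$. For $n\ge8$ we have $n/2-2\ge n/4$, so this has probability at most $e^{-n/32}$. The expected number of pulls, and hence the expected regret, is at most
$$8+\sum_{n\ge8}e^{-n/32}\le40 .$$

Conditionally on being started, each attempt therefore contributes at most $56+8K_0\mathcal R(T)$ in expectation. Summing over attempts gives (5). $\square$

## C Proof of Theorem 4

(a) The set $I=\rho([-1,1])$ is a closed interval in $(0,1)$. Since $\rho$ is analytic and $\rho'>0$, the function
$$h(p)=\tfrac12+\tfrac14\rho^{-1}(p)$$
is analytic on $I$, with values in $[\frac14,\frac34]$. By Fact 1, it has a factory that reads at most $K_1$ bits in expectation, where $K_1$ depends only on $\rho$.

Replace each duel in Algorithm 1 by the following step. Draw $x\sim P$ and $x'\sim Q$, run this factory on repeated duels of that pair, and read its output as a sign. The sign has mean $(\mu(Q)-\mu(P))/2$. The expected charge of the step is at most $K_1(f(P)+f(Q))/2$.

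By the proof of Lemma 1, the resulting procedure returns a sample of $N\big((\mu(Q)-\mu(P))/2,\,1\big)$. The modified Compare calls it four times and returns half the sum, which has law $N(\mu(Q)-\mu(P),1)$. Its expected charge is at most $14.4K_1(f(P)+f(Q))$.

The output law and the expected charge are the only properties of Compare used for Theorem 1(a) and (b). Those statements therefore hold with $102$ replaced by $1+404K_1$. Inequality (5) does not involve the link, so Theorem 2 follows as well.

(b) The machine simulates the dueling algorithm. Suppose the latter requests $(x,x')$, and put $\theta=\mu(x')-\mu(x)$. Pulling both arms and recording whether $x'$ gave the larger reward produces a bit of mean $\Phi(\theta/\sqrt2)$, whatever the offset.

Apply Fact 1 to
$$h(p)=\rho\big(\sqrt2\,\Phi^{-1}(p)\big)\quad\text{on}\quad\big[\Phi(-1/\sqrt2),\,\Phi(1/\sqrt2)\big].$$
The factory produces an outcome with exactly the law of the requested duel. It reads at least one bit, and at most $K_2$ bits in expectation, where $K_2$ depends only on $\rho$. Each bit incurs regret $\Delta(x)+\Delta(x')$, which is twice the regret of the duel. The first $T$ pulls serve at most $T$ duels, so
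$$\mathrm{Reg}_T(\mu+c)\le2K_2\,\mathbb E[R_T].\qquad\square$$
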